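# Topology Identification of Random Directed Graphs from a Single Correlation Matrix: The Exact Edge Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint diagonalization (JD) recovers a directed network from the second-order statistics of a structural equation model (SEM). Its guarantees rely on input variances that change over time, and on edge weights known in advance. This paper determines how far edge sparsity can replace such information. One exact correlation matrix is observed, the inputs are uncorrelated with unknown variances, and cycles of every length are allowed. A graph is called identifiable if, for almost all weights, its SEM is the unique sparsest fit, up to the row permutation and scaling inherent to JD. For fixed $\varepsilon>0$, a uniformly random directed graph with $N$ nodes and $m$ edges, where $\varepsilon N^2\le m<N(N-1)/2$, is shown to be identifiable with probability tending to one. No graph with $m\ge N(N-1)/2$ is identifiable. The threshold is thus exact to a single edge, and the fraction of all directed graphs that are identifiable tends to $1/2$. If all loop gains are known to have modulus below one, the permutation is resolved too. The results concern uniqueness and do not provide an efficient algorithm.**

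***Index Terms*—Structural equation models, joint diagonalization, identifiability, feedback, random directed graphs.**

## I. Introduction

Feedback is common in neural, regulatory and financial networks, and structural equation models (SEMs) are a standard way to describe it. Correlations are symmetric, however, so recovering edge directions from them is thought to need extra information. A series of works has reduced this information, from the exogenous inputs themselves [2] to their correlation matrices [3]. Shen, Fu, Giannakis and Sidiropoulos [1] dispense with both by means of joint diagonalization (JD). Their analysis still requires known edge weights at *anchor nodes*, as well as input variances that evolve differently at any two nodes. Related guarantees use shift interventions [4], non-Gaussian inputs [5], or acyclicity with equal variances [6].

Sparsity improves the numerical results of [1], yet plays no part in its identifiability analysis. This raises a basic question: *which directed networks are determined by sparsity alone, when the inputs are stationary and no anchors are available?*

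For graphs with cycles, existing answers stop at equivalence classes. Conditions under which two graphs generate the same family of covariance matrices are given in [7], [8]. Penalized likelihood is consistent up to quasi-equivalence under a minimality assumption [9]. For acyclic models with correlated errors and a generically finite-to-one parametrization, the sparsest representations are generically finite in number and algebraically equivalent [10]. Graphs without two-cycles have models of the expected dimension [11], but they make up only a fraction $(3/4)^{N(N-1)/2}$ of all directed graphs. Experiments with covariance matching report recovery of sparse cyclic graphs, with occasional non-identifiable instances [12]. For random *acyclic* graphs, Markov equivalence classes have bounded expected size [13].

The present paper answers the question for random directed graphs of any positive edge density. Every correlation matrix has an acyclic explanation with at most $\binom N2$ edges, so identification needs fewer edges than that. It will be shown that *one edge fewer is already enough*, with probability tending to one. Uniqueness holds for generic weights, up to the usual JD ambiguity, and against all competitors with at most as many edges.

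There are two obstacles. Near the threshold, a quarter of all node pairs carry two-cycles, so the Jacobian used in [11] loses about $N^2/8$ in rank. Moreover, one edge below the threshold the model satisfies just one polynomial equation, which must exclude every competitor.

Section II states the problem. Section III reduces identifiability to the existence of suitable node orderings. Section IV presents the threshold and its consequences, and Section V concludes. The orderings are constructed in the Appendix.

*Notation.* Bold letters denote matrices and vectors, $\mathbf M[X,Y]$ is a submatrix, and $\|\cdot\|_0$ counts nonzero entries. For a set $\mathcal D$ of unordered node pairs, $\mathcal D(v):=\{a:\{a,v\}\in\mathcal D\}$. The symbol $\tilde O$ hides powers of $\log N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-c})$ for every fixed $c$.

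## II. Preliminaries and Problem Statement

### A. Background

Let $\mathcal G$ be a directed graph on $N\ge2$ labeled nodes, with $m$ edges and no self-loops. Entry $(i,j)$ is called an edge if $j\to i$, and the adjacency matrix $\mathbf A$ is supported on the edges. Write $P_i$ for the set of parents of $i$, and $S_i:=P_i\cup\{i\}$. The nodal measurements obey

$$\mathbf y=\mathbf A\mathbf y+\mathbf B\mathbf x \tag{1}$$

under the following assumptions.

**(as1)** The entries of $\mathbf x$ are zero mean and uncorrelated with positive variances, and $\mathbf B$ is diagonal and nonsingular.

**(as2)** The matrix $\mathbf I-\mathbf A$ is invertible.

The correlation matrix $\mathbf R:=\mathbb E\{\mathbf y\mathbf y^\top\}$ then satisfies

$$(\mathbf I-\mathbf A)\mathbf R(\mathbf I-\mathbf A)^\top=\boldsymbol\Psi \tag{2}$$

for an unknown positive diagonal $\boldsymbol\Psi$. If $M\ge1$ time segments share the same $\mathbf A$, the noise-free $\ell_0$ form of the sparse JD criterion in [1], without anchors, is

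$$\min_{\mathbf H}\|\mathbf H\|_0\quad\text{s.t.}\quad \mathbf H\mathbf R_\mu\mathbf H^\top\text{ is diagonal for }\mu=1,\dots,M,\quad h_{ii}=1\ \forall i. \tag{3}$$

Permuting and rescaling the rows of $\mathbf H$ affects neither diagonality nor sparsity.

### B. Problem Setup

**Definition 1.** The graph $\mathcal G$ is *identifiable* if the following holds for every $\boldsymbol\Psi$ and Lebesgue-almost every $\mathbf A$ supported on $\mathcal G$. Whenever an SEM $(\mathbf A',\boldsymbol\Psi')$ on any graph with at most $m$ edges produces the same $\mathbf R$, one has

$$\mathbf I-\mathbf A'=\boldsymbol\Lambda\boldsymbol\Pi(\mathbf I-\mathbf A) \tag{4}$$

with $\boldsymbol\Lambda$ diagonal and $\boldsymbol\Pi$ a permutation matrix.

**Definition 2.** The *loop gain* of a directed cycle is the product of its weights.

**Problem statement:** Find the edge count at which a typical directed graph ceases to be identifiable.

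## III. Certificates of Identifiability

All results in this section are deterministic.

### A. From sparsity to joint diagonalization

By (2), $\mathbf R^{-1}=\phi(\mathbf G):=\mathbf G^\top\mathbf G$, where $\mathbf G:=\boldsymbol\Psi^{-1/2}(\mathbf I-\mathbf A)$. Let $\mathcal S$ be the space of matrices whose $i$th row $\mathbf g_i^\top$ is supported on $S_i$ for each $i$. Call $\mathbf G\in\mathcal S$ *regular* if the differential of $\phi|_{\mathcal S}$ is injective at $\mathbf G$. A *stress* of $\mathbf G$ is a symmetric matrix $\mathbf W$ orthogonal to the image of this differential. Equivalently,

$$[\mathbf G\mathbf W]_{ij}=0\quad\text{for all }i\text{ and all }j\in S_i. \tag{5}$$

Regularity means that the equations (5) on $\mathbf W$ are linearly independent. The next lemma adapts the tangency arguments used for tensor identifiability [14] and global rigidity [15].

**Lemma 1:** *Suppose that, for each $i$, some regular $\mathbf G$ has a stress with $\mathbf W[P_i,P_i]$ nonsingular. Then $\mathcal G$ is identifiable.*

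*Proof:* On the regular matrices, the orthogonal projector onto the stresses is a rational function of $\mathbf G$. Apply it to the $N$ given stresses. It follows that, outside a proper algebraic subset of $\mathcal S$, every $\mathbf G$ is invertible and regular, and has for each $i$ a stress that is nonsingular on $P_i$. Consider only such $\mathbf G$.

Let $\mathcal S'$ be the space of another graph with at most $m$ edges, or of $\mathcal G$ itself. Suppose that a positive-measure set of matrices $\mathbf G$ admit some $\mathbf G'\in\mathcal S'$ with $\phi(\mathbf G')=\phi(\mathbf G)$ that is not of the form $\boldsymbol\Lambda\boldsymbol\Pi\mathbf G$. This condition is semialgebraic. By semialgebraic choice and generic smoothness [16], such a $\mathbf G'=f(\mathbf G)$ can be chosen as a $C^1$ function on an open ball.

Since $\phi\circ f=\phi$, the differential of $f$ is injective. As $\dim\mathcal S'\le\dim\mathcal S$, the map $f$ is a local diffeomorphism. Hence $\mathbf G\in\mathcal S$ and $f(\mathbf G)\in\mathcal S'$ have the same stresses throughout the ball.

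Let $\mathbf u^\top$ be a row of $\mathbf G'$. Multiply it by $\sqrt{1+s}$, with $s>0$ small, to obtain $\mathbf G'(s)$. Put $\mathbf G(s):=f^{-1}(\mathbf G'(s))$. Row scaling preserves (5), so every stress of $\mathbf G$ is a stress of $\mathbf G'$, of $\mathbf G'(s)$, and of $\mathbf G(s)$.

For each $i$, choose a stress that is nonsingular on $P_i$. The kernel of $\mathbf W[S_i,S_i]$ has dimension at most one and contains both $\mathbf g_i$ and $\mathbf g_i(s)$. These rows are therefore parallel, and

$$s\,\mathbf u\mathbf u^\top=\phi(\mathbf G(s))-\phi(\mathbf G)=\mathbf G^\top\boldsymbol\Delta\mathbf G$$

with $\boldsymbol\Delta$ diagonal. Since $\boldsymbol\Delta$ has rank one, $\mathbf u^\top$ is a multiple of a row of $\mathbf G$. This holds for every row of the invertible matrix $\mathbf G'$, a contradiction.

There are finitely many $\mathcal S'$, so the exceptional $\mathbf G$ form a null set. This set is invariant under column scalings, which map the slices of $\mathcal S$ with prescribed positive diagonal onto one another. By Fubini's theorem it is null in every such slice, that is, for every $\boldsymbol\Psi$. ∎

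In effect, a competing sparse model supplies the extra correlation matrices that JD needs.

### B. The weak-coupling limit

Let $\mathcal D$ be the set of pairs joined in both directions, and let $\mathcal U$ be some set of pairs joined in neither direction. All other pairs are called *neutral*. For $\mathbf Z$ supported on the edges, define a linear map on symmetric matrices supported on $\mathcal U$ by

$$\mathbf L_{\mathbf Z}:\ \mathbf W\mapsto\big([\mathbf Z\mathbf W]_{jv}-[\mathbf Z\mathbf W]_{vj}\big)_{\{j,v\}\in\mathcal D}, \tag{6}$$

with an arbitrary order fixed for each pair. Its entry in row $\{j,v\}\in\mathcal D$ and column $\{k,v\}\in\mathcal U$ is $\pm z_{jk}$. Entries indexed by disjoint pairs vanish.

**Lemma 2:** *If $\mathbf L_{\mathbf Z}$ is onto and annihilates some $\mathbf W_0$ with $\mathbf W_0[P_i,P_i]$ nonsingular, then the hypothesis of Lemma 1 holds for $i$.*

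*Proof:* For $\mathbf G=\mathbf I+\delta\mathbf Z$, the equations (5) read $w_{jv}+\delta[\mathbf Z\mathbf W]_{jv}=0$ for $v\in S_j$. Each pair in $\mathcal D$ gives two equations. Replace one of them by their difference divided by $\delta$.

The new system extends continuously to $\delta=0$. There it states that $\mathbf W$ vanishes on the diagonal and on all adjacent pairs, and that the differences in (6) vanish. These equations are independent because $\mathbf L_{\mathbf Z}$ is onto, and $\mathbf W_0$ solves them. For small $\delta\ne0$ they remain independent and have a solution close to $\mathbf W_0$. ∎

A suitable $\mathbf W_0$ will be planted in the graph. Let $\mathcal F\subseteq\mathcal U$ be a perfect matching of $P_i$ if $|P_i|$ is even. If $|P_i|$ is odd, let it be a triangle in $P_i$ together with a perfect matching of the remaining parents.

Two disjoint members $\{a,b\},\{a',b'\}$ of $\mathcal F$ are *tied* by $\{a,a'\}\in\mathcal D$ if $(a',b)$ and $(a,b')$ are edges, and

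$$\mathcal F(b)\cap\mathcal D(a')=\{a\},\qquad \mathcal F(b')\cap\mathcal D(a)=\{a'\}. \tag{7}$$

A *frame* for $i$ consists of such an $\mathcal F$ and a set $\mathcal T$ of $|\mathcal F|-1$ distinct ties that join the members of $\mathcal F$ into a tree. Given a frame, put $\mathcal D':=\mathcal D\setminus\mathcal T$ and $\mathcal U':=\mathcal U\setminus\mathcal F$. An edge $(j,k)$ is *admissible* if $\mathcal F(k)\cap\mathcal D(j)=\emptyset$.

**Lemma 3:** *If $\mathbf L_{\mathbf Z}[\mathcal D',\mathcal U']$ is nonsingular for some $\mathbf Z$ supported on the admissible edges, then the hypothesis of Lemma 1 holds for $i$.*

*Proof:* No admissible variable occurs in a column indexed by $\mathcal F$. For each tie, set in addition $z_{a'b}=z_{ab'}=\eta$. By (7), these two variables occur in the $\mathcal F$ columns only in row $\{a,a'\}$, where they produce $\pm\eta(w_{ab}-w_{a'b'})$.

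Thus $\mathbf L_{\mathbf Z}[\mathcal D',\mathcal F]=\mathbf 0$, while $\mathbf L_{\mathbf Z}[\mathcal T,\mathcal F]$ is $\eta$ times the signed incidence matrix of a tree. For small $\eta\neq0$, the block triangular matrix $\mathbf L_{\mathbf Z}$ is onto. It annihilates the adjacency matrix of $\mathcal F$, whose determinant on $P_i$ is $\pm1$ or $\pm2$. Lemma 2 applies. ∎

### C. A combinatorial test

For a node set $X$, let the *surplus* $\sigma(X)$ be the number of $\mathcal U'$ pairs minus the number of $\mathcal D'$ pairs inside $X$. Define $\sigma(X,Y)$ likewise for pairs between disjoint sets. Number the nodes $1,\dots,N$, and put $\sigma_t:=\sigma(\{1,\dots,t\})$ and $\sigma_0:=0$.

Call $t$ a *carrier* if $\sigma_{t-1}>0$. A carrier will pass the accumulated surplus along the edge $(t,t-1)$. Call $a<v$ *safe for $v$* if no carrier $t\in\{a,a+1\}$ has both $\{t,v\}\in\mathcal D'$ and $\{t-1,v\}\in\mathcal U'$.

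**Definition 3.** A numbering is *feasible* if it has three properties.

**(c1)** $\sigma_t\ge0$ for all $t$, and $\sigma_N=0$.

**(c2)** For each carrier $t$, the entry $(t,t-1)$ is an admissible edge, and at least $\sigma_{t-1}$ nodes $a<t-1$ lie in $\mathcal D'(t)\cap\mathcal U'(t-1)$.

**(c3)** Let $D\subseteq\mathcal D'(v)$ and $U\subseteq\mathcal U'(v)$ be equally large sets of nodes preceding a node $v$. If $D\cup U$ misses at most $\sigma_{v-1}+\sigma_v$ of the nodes of $\mathcal D'(v)\cup\mathcal U'(v)$ that are safe for $v$, then $D\times U$ contains a perfect matching of admissible edges.

**Lemma 4:** *If every node has a frame that admits a feasible numbering, then $\mathcal G$ is identifiable.*

*Proof:* Fix a frame and its numbering. Regard the admissible $z_{jk}$ as indeterminates and set all other entries of $\mathbf Z$ to zero. By Lemmas 1 and 3, it suffices to show that $\det\mathbf L_{\mathbf Z}[\mathcal D',\mathcal U']$ is a nonzero polynomial.

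*An elimination procedure.* Pairs are removed by steps of two kinds.

- *Node step $j$* removes each remaining $\{j,v\}\in\mathcal D'$ and assigns it to $v$. These steps occur in the order $j=1,\dots,N$, so that $v>j$.
- *Carrier step $t$* occurs once for each carrier. For every $v$ such that $\{t,v\}\in\mathcal D'$ and $\{t-1,v\}\in\mathcal U'$ both remain, it matches these two pairs and removes them.

At the end, each remaining $\mathcal U'$ pair is assigned to its larger endpoint. Let $D_v$ and $U_v$ collect the other endpoints of the $\mathcal D'$ and $\mathcal U'$ pairs assigned to $v$.

*Scheduling.* For a carrier $t$ whose step is pending, let $\nu_t$ count the nodes $a<t-1$ for which $\{t,a\}\in\mathcal D'$ and $\{t-1,a\}\in\mathcal U'$ both remain. If some pending carrier has $\nu_t=\sigma_{t-1}$, perform the step of the largest such $t$. Otherwise perform the next node step.

The inequalities $\nu_t\ge\sigma_{t-1}$ hold initially by (c2), and they persist for pending carriers. Indeed, a node step lowers each $\nu_s$ by at most one, and carrier step $t$ leaves $\nu_s$ unchanged for $s<t$. For $s>t$, it can remove only $a=t$ or $a=t-1$ from the count. The former requires $\{s-1,t\}\in\mathcal U'$ and the latter $\{s-1,t\}\in\mathcal D'$, so again the loss is at most one.

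After node steps $1,\dots,t-2$, a pending carrier $t$ would have $\nu_t=0$. Thus carrier step $t$ precedes node step $t$, and it makes exactly $\sigma_{t-1}$ matches with $v<t-1$. In particular, no $D_v\times U_v$ contains a carrier entry $(t,t-1)$.

*Balance.* Among pairs with larger endpoint $v$, the $\mathcal U'$ pairs initially outnumber the $\mathcal D'$ pairs by $\sigma_v-\sigma_{v-1}$. Carriers $t<v$ remove equally many of each kind, and never a pair whose other endpoint is safe for $v$. Carrier $v$ removes $\sigma_{v-1}$ of the $\mathcal D'$ pairs, and carrier $v+1$ removes $\sigma_v$ of the $\mathcal U'$ pairs. Hence $|D_v|=|U_v|$, and (c3) gives $\det\mathbf Z[D_v,U_v]\not\equiv0$.

*No cancellation.* Attach the variable $z_{t,t-1}$ of each carrier to carrier step $t$. Attach all other variables in row $j$ to node step $j$. The terms of the determinant correspond to bijections $\mathcal D'\to\mathcal U'$. Consider the terms in which

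- the degree in the variables of each step equals the number of $\mathcal D'$ pairs removed by that step; and
- the degree in the non-carrier variables of each column $k$ equals $|\{v:k\in U_v\}|$.

Argue by induction along the steps. Only the $\mathcal D'$ pairs removed by a step are still available to use its variables, so the degree forces all of them to do so. The bijection therefore contains all carrier matches, and every pair $\{j,v\}$ with $j\in D_v$ uses row $j$ of $\mathbf Z$. The same induction over $k=1,\dots,N$ shows that every pair $\{k,v\}$ with $k\in U_v$ uses column $k$.

The terms in question are thus exactly those that contain the carrier matches and, for each $v$, match the pairs assigned to $v$ with one another. Up to sign, their sum is a monomial times $\prod_v\det\mathbf Z[D_v,U_v]$. This is a nonzero homogeneous component of the determinant. ∎

**Remark 1:** Without carriers, the last argument is the familiar fact that an acyclic orientation is determined by its degrees; cf. [17]. The carriers correct the imbalance at each node without wasting any surplus, which is what makes the threshold exact.

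## IV. Identifiability Analysis

The following probabilistic statement is proved in the Appendix.

**Proposition 1:** *Fix $\alpha>0$. Suppose that each pair of nodes independently*

- *lies in $\mathcal D$ with probability $q\ge\alpha$;*
- *lies in $\mathcal U$ with probability $q+1/\binom N2$;*
- *carries one edge, of uniformly random direction, with a common probability of at least $\alpha$; and*
- *otherwise carries no edge but lies outside $\mathcal U$.*

*Then w.o.p., uniformly in these probabilities, either $|\mathcal U|\ne|\mathcal D|+1$ or every node has a frame that admits a feasible numbering.*

**Theorem 1:** *Consider the SEM (1) under (as1) and (as2), and fix $\varepsilon>0$.*

*(a) If $\varepsilon N^2\le m<\binom N2$, a uniformly random directed graph with $N$ nodes and $m$ edges is identifiable w.o.p., uniformly in $m$.*

*(b) No directed graph with $m\ge\binom N2$ edges is identifiable.*

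*Proof:* (a) Let $p:=m/(N(N-1))\in[\varepsilon,1/2)$. Drawing edges independently with probability $p$ gives exactly $m$ edges with probability at least $N^{-2}$. Chernoff's bound therefore shows that $d:=|\mathcal D|=(p^2+o(1))\binom N2$ w.o.p. Condition on such a value of $d$.

There are $d+\binom N2-m\ge d+1$ nonadjacent pairs. Choose $d+1$ of them uniformly to form $\mathcal U$. The result is a uniformly random division of the pairs into the four classes of Proposition 1, with sizes

$$d,\qquad d+1,\qquad m-2d,\qquad \tbinom N2-m-1,$$

and with independent uniform directions on the single edges.

Now take the model of Proposition 1 with probabilities proportional to these sizes. The prescribed sizes are then the most likely ones, so they occur with probability at least $N^{-8}$. Conditioning on them gives the distribution just described, and preserves overwhelming probability. Proposition 1 with $\alpha=\varepsilon^2/2$ and Lemma 4 complete the proof.

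(b) Fix any node $j$. A Cholesky factorization of $\mathbf R$ with $j$ ordered first gives an acyclic SEM with at most $\binom N2\le m$ edges, in which $j$ has no parents. If (4) held for all these SEMs, every coordinate vector would be proportional to a row of $\mathbf I-\mathbf A$. This forces $\mathbf A=\mathbf 0$. ∎

**Corollary 1:** *Among all $2^{N(N-1)}$ directed graphs on $N$ labeled nodes, the fraction that is identifiable is $1/2-O(1/N)$.*

*Proof:* The edge count is binomial and symmetric about $\binom N2$. It equals $\binom N2$ with probability $O(1/N)$, and exceeds $N^2/4$ w.o.p. Apply Theorem 1. ∎

**Corollary 2:** *Let $\mathcal G$ be identifiable, and fix any $M\ge1$ and any positive input variances in each segment. For almost every $\mathbf A$, the solutions of (3) are exactly the matrices $\boldsymbol\Lambda\boldsymbol\Pi(\mathbf I-\mathbf A)$ with unit diagonal. If all loop gains of $\mathbf A$ have modulus below one, no other solution has this property.*

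*Proof:* For feasible $\mathbf H$, the matrix $\mathbf H\mathbf R_1\mathbf H^\top$ is positive diagonal. So $\mathbf H$ defines an SEM for $\mathbf R_1$, and the first claim follows from Definition 1.

The second claim is the cycle-reversal argument of [4], [5]. Suppose that row $i$ of $\mathbf I-\mathbf A'$ is a multiple of row $\pi(i)$ of $\mathbf I-\mathbf A$. Along any nontrivial cycle of $\pi$, one has $a'_{i,\pi(i)}=1/a_{\pi(i),i}$. Hence $\mathbf A'$ has a loop gain of modulus above one. ∎

**Remark 2 (Comparison with [1]):** The analysis in [1] assumes that the matrix of input variances has Kruskal rank at least two. This excludes $M=1$. It also excludes inputs with correlation matrices $\sigma_\mu^2\mathbf I$, which are those used in the synthetic tests of [1]. For the graphs of Theorem 1(a), Corollary 2 covers both cases without anchors.

**Remark 3 (Comparison with [7], [8], [11]):** The equivalence results of [7], [8] compare entire families of covariance matrices. They do not determine how many sparse representations a given matrix has, on the true graph or on any other. The proof above also produces a regular point, so the graphs of Theorem 1(a) w.o.p. have model dimension $N+m$. This is the conclusion of [11], here in the presence of order $N^2$ two-cycles.

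## V. Conclusions

For random directed graphs of positive density with generic weights, one correlation matrix determines the sparsest SEM, up to the JD ambiguity, precisely as far as the parameter count allows. Asymptotically, half of all directed graphs are identifiable in this sense. The guarantee is asymptotic in $N$ and assumes exact correlations. Three matters are not addressed: a) graphs with $o(N^2)$ edges; b) sensitivity to estimation errors near the threshold; and c) efficient solvers for (3).

## Appendix: Proof of Proposition 1

By a union bound, it suffices to treat one node $i$. Implied constants depend only on $\alpha$, and $N$ is large. Put $r:=\lceil N^{0.1}\rceil$ and $\kappa:=\lceil\log^3N\rceil$, and let $V$ be the node set.

One standard estimate is used twice. Suppose that every $a\times b$ rectangle of a random $n\times n$ bipartite graph is empty with probability at most $(1-\beta)^{ab}$, where $\beta>0$ is constant. By Hall's theorem, the probability that there is no perfect matching is at most

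$$\sum_{a+b=n+1}\binom na\binom nb(1-\beta)^{ab}=e^{-\Omega(n)}. \tag{8}$$

Begin by revealing only $P_i$. W.o.p. there are $\Omega(N)$ parents and $\Omega(N)$ non-parents. Given $P_i$, the pairs remain independent. A pair $\{i,a\}$ is neutral with probability $\Omega(1)$. It lies in $\mathcal D$ with probability $\Omega(1)$ if $a\in P_i$, and in $\mathcal U$ with probability $\Omega(1)$ otherwise.

### A. The first $r$ nodes

Consider an ideal process on nodes $1,\dots,r$, with a large constant $t_0$. The first $t_0$ nodes form a uniformly random tournament. Each later node $t$ chooses uniformly two disjoint sets of $\lfloor q(t-1)\rfloor$ earlier nodes as its $\mathcal D$ and $\mathcal U$ neighbors. The process *succeeds* if both of the following hold.

- For each $t$, the product of these two sets contains a perfect matching of edges, taken from the tournament or from $\mathcal D$.
- Every node ends with at least $qr/8$ neighbors in $\mathcal D$.

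A fixed $a\times b$ rectangle with disjoint sides contains no such edge with probability at most $(1-q/2)^{ab}$. The choices of node $t$ are independent of all earlier ones. Summing (8) over $t>t_0$ and applying Chernoff's bound to the degrees, the process succeeds with probability at least $3/4$.

Now imitate this process in $\mathcal G$. At each step, test fresh non-parents other than $i$ by examining their pairs with the nodes chosen so far. By Stirling's formula, a candidate has the prescribed number of pairs of each kind with probability $\Omega(1/r)$. Given this, its pairs are distributed as in the ideal process.

Accept the first such candidate that lowers the conditional success probability of the ideal process by at most $1/(2r)$. That probability is a martingale with values in $[0,1]$, so this further condition holds with probability at least $1/(2r)$. Thus $r^3$ candidates per step suffice w.o.p. The final success probability is at least $1/4$, and hence equals one.

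Let $V_0$ be the resulting ordered set, and let $Q\supseteq V_0$ be the set of at most $r^4$ tested nodes. Every pair examined so far joins $V_0$ to $Q$.

### B. The frame and the cells

First prescribe a pattern on the nodes outside $V_0\cup\{i\}$.

List the parents and pair them consecutively to form $\mathcal F$, making the last three a triangle if their number is odd. Tie consecutive matching pairs, and tie the three sides of the triangle to the last three matching pairs, one each. For a tie between $\{a,b\}$ and a matching pair $\{a',b'\}$, prescribe $\{a,a'\},\{a',b\},\{a,b'\}\in\mathcal D$. If $\{a,b\}$ lies in the triangle with third node $c$, also prescribe that $\{a',c\}$ is neutral. These prescriptions ensure (7).

Append the non-parents to the list, and deal the list cyclically into *cells* of size $\kappa$ or $\kappa+1$. Each cell receives $\Omega(\kappa)$ parents and $\Omega(\kappa)$ non-parents. Arrange each cell in a cycle, writing $a^-$ and $a^+$ for the predecessor and successor of $a$. Prescribe $\{a,a^+\}\in\mathcal D$, and prescribe that $\{a^+,b\}$ is neutral for $b\in\mathcal F(a)$. Then every $(a^+,a)$ is admissible.

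The prescriptions are consistent. Different ties join different pairs of components of $\mathcal F$. The pairs prescribed for the frame are at most eight places apart in the list, whereas those prescribed for the cycles are much farther apart. Among the latter, the $\mathcal D$ pairs lie within a cell and the neutral pairs do not.

The pattern has bounded degree, and is realized by the method of Alon and Füredi [18]. The Hajnal–Szemerédi theorem [19] states that a graph of maximum degree $\Delta$ has a proper coloring with any given number of colors exceeding $\Delta$, with class sizes differing by at most one. Use it to split the parents, and separately the non-parents, into classes of size $\Theta(\log^2N)$ whose members are at distance at least three in the pattern.

Process the classes in turn, permuting the roles of the nodes within each class. A node may take a role if its pairs with the nodes already filling adjacent roles are as prescribed. These events involve disjoint sets of unexamined pairs, and each has probability $\Omega(1)$. By (8), all roles are filled w.o.p. Only $O(\log^2N)$ pairs are examined at each node.

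Order the resulting cells so that those meeting $Q$ come last. Group consecutive cells into *blocks* $B_0,\dots,B_K$ such that

$$V_{h+1}:=V_h\cup B_h,\qquad n_h:=|V_h|,\qquad n_h^{0.6}\le|B_h|\le3n_h^{0.6}.$$

Thus $V_{K+1}=V\setminus\{i\}$. Given everything examined, the remaining pairs are still independent.

### C. Four properties that hold w.o.p.

**(p1)** Let $C$ be a cell and let $u,v\notin C$ be distinct. Assume that $C\cap Q=\emptyset$ or that $u,v\notin V_0$. Then each of the following holds for $\Omega(\kappa)$ nodes $a\in C$, the second provided that $v\notin\mathcal F(u)$.

1. $a\in\mathcal D'(u)\cap\mathcal U'(v)$, the edge $(u,a)$ is admissible, and $\{a^\pm,v\}$ are neutral.
2. $a\in\mathcal D'(u)\cap\mathcal D'(v)$, the edge $(a,u)$ is admissible, and $\{a^\pm,v\}$ are neutral.
3. $(a^+,u)$ and $(v,a)$ are admissible edges.

Items 1 and 2, without the conditions on $a^\pm$, also hold for $\Omega(r)$ nodes $a\in V_0$, provided that $v\notin Q\cup\{i\}$ and that either $u\in V_0$ or $u\notin Q\cup\{i\}$.

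To see this, note that each item follows from a consistent prescription on pairs between $\{a^-,a,a^+\}\cup\mathcal F(a)$ and $\{u,v\}\cup\mathcal F(u)$. Discard the $O(\log^2N)$ nodes $a$ for which these sets meet or are joined by an examined pair. If $i\in\{u,v\}$, exactly one pair at $i$ must be non-neutral. In that case keep only those $a$ for which the other endpoint of this pair has the required parent status.

Among the remaining nodes, $\Omega(\kappa)$ have pairwise disjoint sets $\{a^-,a,a^+\}\cup\mathcal F(a)$. Their events are independent, each with probability $\Omega(1)$, so Chernoff's bound and a union bound apply. The argument for $V_0$ is the same. If $u\in V_0$, it uses the $qr/8$ known $\mathcal D$ neighbors of $u$.

**(p2)** If $X,Y$ are disjoint and have size at least $4\kappa$, then $X\times Y$ contains an admissible edge.

Choose $\kappa$ nodes $k\in Y$ with disjoint sets $\{k\}\cup\mathcal F(k)$, and $\kappa$ nodes $j\in X$ outside these sets. There are $N^{O(\kappa)}$ possible configurations of this shape, over all $\mathcal F$. For each one, the $\kappa^2$ events "$k\in\mathcal D(j)$ and $\mathcal F(k)\cap\mathcal D(j)=\emptyset$" are independent under the unconditioned law. They all fail with probability $e^{-\Omega(\kappa^2)}$.

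**(p3)** Every node set $X$ has $|\sigma(X)|=\tilde O(|X|^{3/2})$, and $|\sigma(i,V\setminus\{i\})|=\tilde O(N^{0.5})$. Moreover, for all $h$ and all $v\in B_h\cup B_{h+1}$, where $B_{K+1}:=\emptyset$,

$$|\sigma(V_h)|=\tilde O(n_h),\quad |\sigma(v,V_h)|=\tilde O(n_h^{0.5}),\quad |\sigma(v,B_h\setminus\{v\})|=\tilde O(n_h^{0.3}). \tag{9}$$

The first two bounds follow from Hoeffding's inequality and a union bound under the unconditioned law, because $\mathcal F\cup\mathcal T$ has bounded degree. For (9), apply Hoeffding's inequality to the unexamined pairs. The examined pairs inside $V_0$ contribute zero. The others contribute $O(\log^2N)$ per node, plus at most $r$ for each node of $Q\setminus V_0$. Such nodes occur only when $n_h\ge N/2$.

**(p4)** Call a cell $C\subset B_h$ *positive* if $\sigma(C,V_h)\ge\sqrt{n_h}$, and *negative* if $\sigma(C,V_h)\le-\sqrt{n_h}$. In every block, at least a quarter of the cells are of each sign.

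Indeed, these variables are independent across the cells of a block. Each is a sum of bounded independent terms, with mean $o(\sqrt{n_h})$ and variance $\Theta(\kappa n_h)$. By the central limit theorem, each sign has probability $1/2-o(1)$, and Chernoff's bound applies.

### D. The numbering

Assume (p1)–(p4) and $|\mathcal U|=|\mathcal D|+1$, so that $\sigma(V)=0$. The aim is to keep the surplus nonnegative, yet much smaller than the number of nodes placed. Put $\tau_h:=n_h^{0.95}$.

*Checkpoints.* For $h<K$, add to $V_h$ cells of $B_h$ of the appropriate sign until $\sigma(V_h)+\sum_C\sigma(C,V_h)$ first reaches or crosses $\tau_h$. This is possible by (9), since (p4) supplies a total of $\Omega(n_h^{1.1}/\kappa)$ of either sign. Call the resulting set $X_h$. As $\sigma(V_0)=0$, the set $Y_0:=X_0\setminus V_0$ consists of positive cells and has size $\tilde O(r^{0.45})$.

Likewise, collect negative cells of $B_K$ until $\sum_C\sigma(C,V_K)$ first falls below $-\tau_K$. Their union $Y_1$ has size $\tilde O(N^{0.45})$. Put $X_K:=V_{K+1}\setminus Y_1$. Since $\sigma(V)=0$, every node set $Y$ satisfies

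$$\sigma(V\setminus Y)=\sigma(Y)-\sum_{v\in Y}\sigma(v,V\setminus\{v\}). \tag{10}$$

The sets $X_h$ are nested. By (p3), together with (10) when $h=K$, they satisfy $\sigma(X_h)=\tau_h+\tilde O(n_h^{0.9})$.

*Between checkpoints.* For $X_h\subseteq X\subseteq X_{h+1}$, property (p3) gives

$$\sigma(X)=\sigma(X_h)+\sigma(X\setminus X_h,V_h)+\tilde O(n_h^{0.9}). \tag{11}$$

Hence the values $\sigma(C,V_h)$ of the cells in $X_{h+1}\setminus X_h$ sum to $\tilde O(n_h^{0.9})$, and each is $\tilde O(n_h^{0.5})$. Order these cells by always choosing, when possible, a value opposite in sign to the running sum. All running sums are then $\tilde O(n_h^{0.9})$.

By (9) and (11), every prefix of length $t$ from $X_0$ to $X_K$ has surplus $(1+o(1))t^{0.95}$, however the cells are ordered internally. Insert $i$ just before the last cell of $X_K$. This changes the affected surpluses by only $\tilde O(N^{0.5})$.

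*The two ends.* Item 3 of (p1) allows a cell to be opened into a path of admissible edges, from $a^+$ to $a$, that fits between prescribed nodes $u$ and $v$. By (9), each of $Y_0,Y_1$ contains at least two cells. Open its first cell arbitrarily, fit each later cell to its predecessor, and fit the last cell at both ends. This joins each of $Y_0,Y_1$ into a single cycle.

By the classical cycle lemma, a cyclic sequence can be cut so that all initial segments have at least the overall average: cut after a minimum of the centered partial sums. Cut $Y_0$ in this way for the values $\sigma(v,V_0)$. An initial segment $Y$ of length $j\ge1$ then has

$$\sigma(V_0\cup Y)\ge j\sqrt r/(2\kappa)-j^2>0.$$

Symmetrically, cut $Y_1$ so that all final segments have at most the overall average of $\sigma(v,V_K)$. By (9) and (10), a final segment $Y$ of length $j\ge1$ has

$$\sigma(V\setminus Y)\ge j\big(\sqrt{n_K}/(2\kappa)-\tilde O(N^{0.3})-j\big)>0.$$

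By (9), these two surpluses are $\tilde O(r^{0.95})$ and $\tilde O(N^{0.95})$, respectively.

*Assembly.* Number $V_0$ first, then the path $Y_0$, then the intermediate cells and $i$ in the order chosen, and finally the path $Y_1$. Open each intermediate cell to fit the preceding node. If it is followed by $i$ or by $Y_1$, open it to fit the following node as well. Then $(t,t-1)$ is admissible for all $t\ge r+2$, and

$$\sigma_t=0\ \ (t\le r\text{ or }t=N),\qquad 0\le\sigma_t=\tilde O(t^{0.95})\ \ (t>r). \tag{12}$$

### E. Feasibility

Condition (c1) follows from (12). No node $t\le r+1$ is a carrier, so the nodes of $V_0$ are safe for all later nodes. For $v\le r$, condition (c3) is therefore the matching property of Part A. Its edges are admissible because $V_0$ contains no parent of $i$.

Let $v>r$, and let $u\le v+1$ be another node. If $v\le3r$, apply (p1) to $V_0$. Otherwise apply it to the $\Omega(v/\kappa)$ cells that lie entirely before $v$ and avoid $Q\cup\{u\}$. In each such cell, all but $O(1)$ nodes $a$ have $a^\pm$ as their neighbors in the numbering. In either case, item 1 holds for $\Omega(v)$ nodes $a<v$ that are safe for $v$. So does item 2, provided that $v\notin\mathcal F(u)$.

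Item 1 with $u=v+1$, together with (12), gives (c2).

For (c3), take $D,U$ as stated there. No $u\in U$ has $v\in\mathcal F(u)$, because $\mathcal U'$ excludes $\mathcal F$. By (12), only $o(v)$ safe nodes are missing from $D\cup U$. Items 1 and 2 thus show that the bipartite graph of admissible edges in $D\times U$ has minimum degree $\Omega(v)$.

If this graph had no perfect matching, Hall's theorem would give an empty rectangle with nonempty sides of total size $|D|+1$. The minimum degree forces both sides to have size $\Omega(v)>4\kappa$, contradicting (p2). The numbering is feasible. ∎
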